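# A short convergence proof for the inexact parallel splitting augmented Lagrangian method of Kou, Li and Wang

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kou, Li and Wang introduced an inexact parallel splitting augmented Lagrangian method, with two alternative correction steps, for linearly constrained separable variational inequalities. We give a short, self-contained proof of their results: the iterates converge whenever a primal-dual solution exists, and the averaged predictors have an $O(1/t)$ rate. The mappings are assumed monotone on the constraint sets, and Lipschitz continuous on domains containing these sets and the iterates. Both corrections are treated as one projection step with a linear model lying between two fixed bounds. A single four-line estimate then gives both results for both corrections.

**Keywords:** variational inequalities; parallel splitting; inexact criterion; projection and contraction methods; Fejér monotonicity

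## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^{n_1}$ and $\mathcal Y\subseteq\mathbb R^{n_2}$ be nonempty closed convex sets, and let $f$ and $g$ be monotone mappings on them. We are concerned with finding $(x^*,y^*)\in\Omega$ such that

$$\langle f(x^*),x-x^*\rangle+\langle g(y^*),y-y^*\rangle\ge0,\quad\forall (x,y)\in\Omega,\tag{1}$$

where

$$\Omega=\{(x,y)\in\mathcal X\times\mathcal Y\mid Ax+By=b\},\tag{2}$$

$A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$ and $b\in\mathbb R^m$.

The parallel splitting augmented Lagrangian method (PSALM) of He [1] treats the $x$- and $y$-subproblems simultaneously. Tao and Yuan [2] and Zhang, Han and Yuan [3] replaced these subproblems by projections whose parameters must pass an inexact criterion. Kou, Li and Wang [4] relaxed the criterion further. For each of two correction forms they obtained global convergence [4, Theorem 4.2] and an ergodic $O(1/t)$ rate [4, Theorem 4.3]. Their analysis makes four separate computations, one for each form and each theorem, and refers to [2, 5] for the final limit argument.

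The two forms come from the projection and contraction methods of He [6]. They move along paired directions with a common step size, and their general theory is developed by He, Liao and Wang [7] and Cai, Gu and He [8]. The first form is a relaxed projection onto a separating half-space, as in Solodov and Svaiter [9] and Giselsson [10]. Nesterov [11, Theorem 1] gives a short analysis of a projected step along the same kind of direction. These three analyses concern steps along the normal of the separating half-space, and the second form is not such a step. Monteiro and Svaiter [12] do place extragradient steps, which the second form resembles, in a common framework with steps of the first kind, by using enlargements of monotone operators.

We prove both theorems of [4], for the same algorithm and all its parameter values, from the characterization of the Euclidean projection. There are two simplifications.

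1. The two forms need no separate estimates. Each is a projection step whose linear model satisfies the same two bounds, (17) below. One calculation then replaces the four in [4], and no enlargements are needed.
2. The criterion is used by expanding a square, after which its leading quadratic terms cancel. This removes the completion of squares and the auxiliary feasibility residual in [4, Lemmas 4.2 and 4.3].

The theorems are those of [4], and the tools are classical. Inequality (13) is [4, (28)], the calculation in Lemma 4.2 adapts the usual one for a projected step (compare [8, 11]), and the limit argument is the standard one for Fejér monotone sequences. Analyzing several updates together through bounds on a model is an idea we borrow from model-based minimization; see Asi and Duchi [13]. Our contribution is the shorter proof obtained from items 1 and 2.

Section 2 fixes the notation and assumptions, and Section 3 recalls the algorithm. Section 4 contains the proofs, and Section 5 concludes.

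## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|z\|_H^2=\langle z,Hz\rangle$ for symmetric positive definite $H$. The projection onto a nonempty closed convex set $K$ satisfies

$$\langle z-P_K[z],\,w-P_K[z]\rangle\le0,\quad\forall w\in K.\tag{3}$$

For $w=(x,y,\lambda)$, set

$$\mathcal W=\mathcal X\times\mathcal Y\times\mathbb R^m,\qquad F(w)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix}.$$

The problem MVI$(\mathcal W,F)$ asks for $w^*\in\mathcal W$ such that

$$\langle F(w^*),w-w^*\rangle\ge0,\quad\forall w\in\mathcal W.\tag{4}$$

The first two blocks of any solution of (4) solve (1)-(2). We use the following assumptions.

- **(A1)** $f$ is monotone on $\mathcal X$, that is, $\langle f(x)-f(x'),x-x'\rangle\ge0$ for $x,x'\in\mathcal X$, and $g$ is monotone on $\mathcal Y$.
- **(A2)** $f$ and $g$ are Lipschitz continuous, with constants $L_f$ and $L_g$, on their domains $\mathcal X'\supseteq\mathcal X$ and $\mathcal Y'\supseteq\mathcal Y$.
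- **(A3)** The solution set $\mathcal W^*$ of (4) is nonempty.

The terms of $F$ involving $A$ and $B$ form a skew-symmetric linear map. Hence, under (A1) and (A2), $F$ is monotone and continuous on $\mathcal W$.

**Remark 2.1** The algorithm evaluates $f(x^k)$ and $g(y^k)$, so it is always understood that $x^k\in\mathcal X'$ and $y^k\in\mathcal Y'$. The choice $\mathcal X'=\mathcal X$, $\mathcal Y'=\mathcal Y$ is the literal setting of [4], and it suffices for Form II below when $w^0\in\mathcal W$. Otherwise the iterates may leave $\mathcal W$. Larger domains are then needed to run the method, and [4, Remark 3.1] also uses the Lipschitz bounds at these iterates. We need no monotonicity outside $\mathcal X$ and $\mathcal Y$, so $f\circ P_{\mathcal X}$ and $g\circ P_{\mathcal Y}$ are always admissible extensions to the whole space.

## 3 The inexact PSALM

For an iterate $w^k=(x^k,y^k,\lambda^k)$ and its predictor $\hat w^k=(\hat x^k,\hat y^k,\hat\lambda^k)$, we abbreviate

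$$e^k=(u^k,v^k,\eta^k):=w^k-\hat w^k,\qquad \xi_x^k:=f(x^k)-f(\hat x^k),\qquad \xi_y^k:=g(y^k)-g(\hat y^k).$$

**The algorithm of [4]**

**Step 0** Choose $\nu\in(0,1)$, $\mu>1$, $\gamma\in(0,2)$, $r_0,s_0>0$, a symmetric positive definite $H\in\mathbb R^{m\times m}$, and a starting point $w^0$. Set $k=0$.

**Step 1** (Prediction) Compute

$$\hat\lambda^k=\lambda^k-H(Ax^k+By^k-b).\tag{5}$$

Let $r_k$ and $s_k$ be the first members of the sequences $(\mu^ir_0)_{i\ge0}$ and $(\mu^js_0)_{j\ge0}$ for which

$$\hat x^k=P_{\mathcal X}\Big[x^k-\tfrac1{r_k}\big(f(x^k)-A^T\hat\lambda^k\big)\Big],\qquad \hat y^k=P_{\mathcal Y}\Big[y^k-\tfrac1{s_k}\big(g(y^k)-B^T\hat\lambda^k\big)\Big]\tag{6}$$

satisfy, respectively,

$$\langle u^k,\xi_x^k\rangle+\|Au^k\|_H^2\le\nu\Big(r_k\|u^k\|^2+\big\|Au^k-\tfrac12H^{-1}\eta^k\big\|_H^2\Big),\tag{7}$$

$$\langle v^k,\xi_y^k\rangle+\|Bv^k\|_H^2\le\nu\Big(s_k\|v^k\|^2+\big\|Bv^k-\tfrac12H^{-1}\eta^k\big\|_H^2\Big).\tag{8}$$

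**Step 2** (Stopping test) Stop if $e^k=0$.

**Step 3** (Correction) With

$$d^k=\begin{pmatrix}r_ku^k-\xi_x^k\\ s_kv^k-\xi_y^k\\ H^{-1}\eta^k-Au^k-Bv^k\end{pmatrix},\qquad \phi_k=\langle e^k,d^k\rangle,\qquad \alpha_k=\frac{\phi_k}{\|d^k\|^2},\tag{9}$$

compute either

$$\text{Form I:}\qquad w^{k+1}=w^k-\gamma\alpha_kd^k,\tag{10}$$

or

$$\text{Form II:}\qquad w^{k+1}=P_{\mathcal W}\big[w^k-\gamma\alpha_kF(\hat w^k)\big].\tag{11}$$

Increase $k$ by one and return to Step 1.

**Remark 3.1** The left side of (7) is at most $(L_f+\|A^THA\|)\|u^k\|^2$, so every trial value of at least $(L_f+\|A^THA\|)/\nu$ is accepted. The same reasoning applies to (8). Thus both searches terminate, and

$$\begin{aligned}r_0\le r_k\le\bar r&:=\max\{r_0,\ \mu(L_f+\|A^THA\|)/\nu\},\\ s_0\le s_k\le\bar s&:=\max\{s_0,\ \mu(L_g+\|B^THB\|)/\nu\}.\end{aligned}\tag{12}$$

**Remark 3.2** We do not need the upper bounds that [4] places on $r_0$ and $s_0$. We have also set the stopping tolerance to zero, so that the whole sequence can be studied. By Theorem 4.1, a test $\|e^k\|\le\epsilon$ with $\epsilon>0$ is met after finitely many iterations.

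## 4 Convergence

Assumptions (A1) and (A2) are in force throughout this section.

### 4.1 Global convergence

The first lemma records what the prediction step provides.

**Lemma 4.1** *At every iteration,*

$$\langle d^k,w-\hat w^k\rangle\le\langle F(\hat w^k),w-\hat w^k\rangle,\quad\forall w\in\mathcal W.\tag{13}$$

*Moreover, there are constants $c,C>0$, independent of $k$, such that*

$$\phi_k\ge c\|e^k\|^2\quad\text{and}\quad\|d^k\|\le C\|e^k\|.\tag{14}$$

*In particular, if $e^k\ne0$, then $\alpha_k$ is well defined and $\alpha_k\ge c/C^2$.*

*Proof* We omit the index $k$. By (5), the last block of $d$ is $A\hat x+B\hat y-b$. Hence

$$d-F(\hat w)=\begin{pmatrix}r\big[x-\tfrac1r(f(x)-A^T\hat\lambda)-\hat x\big]\\[2pt] s\big[y-\tfrac1s(g(y)-B^T\hat\lambda)-\hat y\big]\\[2pt] 0\end{pmatrix},$$

and (13) follows by applying (3) to the two projections in (6).

Since $\nu<1$, we may drop the factor $\nu$ from the last square in (7) and (8). Expanding that square and canceling $\|Au\|_H^2$ and $\|Bv\|_H^2$, we get

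$$\begin{aligned}\langle u,\xi_x\rangle+\langle Au,\eta\rangle&\le\nu r\|u\|^2+\tfrac14\|\eta\|_{H^{-1}}^2,\\ \langle v,\xi_y\rangle+\langle Bv,\eta\rangle&\le\nu s\|v\|^2+\tfrac14\|\eta\|_{H^{-1}}^2.\end{aligned}\tag{15}$$

By (9), $\phi$ equals $r\|u\|^2+s\|v\|^2+\|\eta\|_{H^{-1}}^2$ minus the two left sides of (15). Therefore

$$\phi\ge(1-\nu)\big(r\|u\|^2+s\|v\|^2\big)+\tfrac12\|\eta\|_{H^{-1}}^2,$$

and we can take $c=\min\{(1-\nu)r_0,\ (1-\nu)s_0,\ 1/(2\|H\|)\}$. Finally, (9), (12) and (A2) give the bound on $\|d\|$ with $C=\max\{\bar r+L_f,\ \bar s+L_g\}+\|A\|+\|B\|+\|H^{-1}\|$. □

The next lemma is the only estimate needed for the correction step.

**Lemma 4.2** *For either correction form and every $w\in\mathcal W$,*

$$\|w^{k+1}-w\|^2\le\|w^k-w\|^2+2\gamma\alpha_k\langle F(w),w-\hat w^k\rangle-\gamma(2-\gamma)\alpha_k\phi_k.\tag{16}$$

*Proof* Put $\tau=\gamma\alpha_k$. Then $w^{k+1}=P_K[w^k-\tau a]$, where $(K,a)$ is $(\mathbb R^{n_1+n_2+m},d^k)$ in Form I and $(\mathcal W,F(\hat w^k))$ in Form II. We have $K\supseteq\mathcal W$, and the linear model $\ell(z)=\langle a,z-\hat w^k\rangle$ satisfies

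$$\ell(z)\ge\langle d^k,z-\hat w^k\rangle\ \text{ on }K,\qquad \ell(z)\le\langle F(\hat w^k),z-\hat w^k\rangle\ \text{ on }\mathcal W.\tag{17}$$

Indeed, in each form one of these is an identity and the other is (13). Let $p=w^k-w^{k+1}$, so that $w^{k+1}-\hat w^k=e^k-p$. Then

$$\begin{aligned}\|w^{k+1}-w\|^2-\|w^k-w\|^2&=2\langle p,w-w^{k+1}\rangle-\|p\|^2\\ &\le2\tau\ell(w)-2\tau\ell(w^{k+1})-\|p\|^2\\ &\le2\tau\langle F(\hat w^k),w-\hat w^k\rangle-2\tau\langle d^k,e^k-p\rangle-\|p\|^2\\ &\le2\tau\langle F(w),w-\hat w^k\rangle-2\tau\phi_k+\tau^2\|d^k\|^2.\end{aligned}$$

The first inequality is (3), and the second is (17). The third uses the monotonicity of $F$ and $2\tau\langle d^k,p\rangle-\|p\|^2\le\tau^2\|d^k\|^2$. Since $\alpha_k\|d^k\|^2=\phi_k$, this is (16). □

**Theorem 4.1** *Assume (A1)-(A3). With either correction form, the algorithm stops at a solution of MVI$(\mathcal W,F)$, or else $\{w^k\}$ and $\{\hat w^k\}$ converge to one and the same solution.*

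*Proof* If $e^k=0$, then $d^k=0$, and (13) says that $\hat w^k=w^k$ is a solution. Suppose that the algorithm never stops. For any $w^*\in\mathcal W^*$, we have $\langle F(w^*),w^*-\hat w^k\rangle\le0$ by (4). Thus (16) and (14) give

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-\gamma(2-\gamma)\frac{c^2}{C^2}\|e^k\|^2.\tag{18}$$

It follows that $\{w^k\}$ is bounded and $e^k\to0$, and then $d^k\to0$ by (14).

Choose a subsequence $w^{k_j}\to\bar w$. Then $\hat w^{k_j}\to\bar w$, so $\bar w\in\mathcal W$. Passing to the limit in (13) shows that $\bar w\in\mathcal W^*$. By (18) with $w^*=\bar w$, the sequence $\|w^k-\bar w\|$ is nonincreasing. It has a subsequence tending to zero, so $w^k\to\bar w$, and also $\hat w^k=w^k-e^k\to\bar w$. □

### 4.2 Convergence rate

**Theorem 4.2** *Assume (A1) and (A2), and suppose that the corrections $k=0,\dots,t$ have been performed, in either form. Let*

$$\Gamma_t=\sum_{k=0}^t\alpha_k,\qquad \hat w_t=\frac1{\Gamma_t}\sum_{k=0}^t\alpha_k\hat w^k.$$

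*Then $\hat w_t\in\mathcal W$ and, with $c$ and $C$ as in Lemma 4.1,*

$$\langle F(w),\hat w_t-w\rangle\le\frac{\|w^0-w\|^2}{2\gamma\Gamma_t}\le\frac{C^2\|w^0-w\|^2}{2\gamma c\,(t+1)},\quad\forall w\in\mathcal W.$$

*Proof* The point $\hat w_t$ is a convex combination of points of $\mathcal W$. Drop the last term of (16), which is nonpositive, and sum over $k=0,\dots,t$. This gives $2\gamma\Gamma_t\langle F(w),\hat w_t-w\rangle\le\|w^0-w\|^2$. By Lemma 4.1, $\Gamma_t\ge(t+1)c/C^2$. □

**Remark 4.1** The correction enters the proofs only through (17) and the inclusion $K\supseteq\mathcal W$. Both theorems therefore remain true if the form changes from one iteration to the next. They also hold for any other closed convex $K$ and vector $a$ with these properties. By (13), one example is $(K,a)=(\mathcal W,d^k)$, a step of the type used in [11]. Another is

$$K=\{z\mid\langle d^k-F(\hat w^k),z-\hat w^k\rangle\le0\},\qquad a=F(\hat w^k),$$

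the analogue of the half-space correction of Dong, Gibali and Jiang [14].

## 5 Conclusions

Under the assumptions of Section 2, the global convergence and the ergodic rate of the method of [4] both follow from inequality (16). Evaluating it at a solution gives the first, and summing it gives the second. The inexact criterion is needed only for the bounds (14), and the choice of correction form only for checking (17).

## References

1. He, BS: Parallel splitting augmented Lagrangian methods for monotone structured variational inequalities. Comput. Optim. Appl. **42**, 195-212 (2009)
2. Tao, M, Yuan, XM: An inexact parallel splitting augmented Lagrangian method for monotone variational inequalities with separable structures. Comput. Optim. Appl. **52**, 439-461 (2012)
3. Zhang, WX, Han, DR, Yuan, XM: An efficient simultaneous method for the constrained multiple-sets split feasibility problem. Comput. Optim. Appl. **52**, 825-843 (2012)
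4. Kou, X, Li, S, Wang, X: A new criterion for an inexact parallel splitting augmented Lagrangian method. Open access research article, Springer
5. He, BS, Liao, LZ, Qian, MJ: Alternating projection based prediction-correction methods for structured variational inequalities. J. Comput. Math. **24**, 693-710 (2006)
6. He, BS: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69-76 (1997)
7. He, BS, Liao, LZ, Wang, X: Proximal-like contraction methods for monotone variational inequalities in a unified framework, I and II. Comput. Optim. Appl. **51** (2012)
8. Cai, XJ, Gu, GY, He, BS: On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. Comput. Optim. Appl. **57**, 339-363 (2014)
9. Solodov, MV, Svaiter, BF: A unified framework for some inexact proximal point algorithms. Numer. Funct. Anal. Optim. **22**, 1013-1035 (2001)
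10. Giselsson, P: Nonlinear forward-backward splitting with projection correction. arXiv:1908.07449
11. Nesterov, Y: High-order reduced-gradient methods for composite variational inequalities. arXiv:2311.15154
12. Monteiro, RDC, Svaiter, BF: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim. **20**, 2755-2787 (2010)
13. Asi, H, Duchi, JC: Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. arXiv:1810.05633
14. Dong, QL, Gibali, A, Jiang, D: A modified subgradient extragradient method for solving the variational inequality problem. arXiv:1801.00561
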